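# Density of the Invertibility Sequence for Kronecker Sums of Tridiagonal Toeplitz Matrices and Multilevel Circulants over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a finite field, the orders at which a banded Toeplitz matrix is invertible form an eventually periodic set. With two or more levels, periodicity fails. We determine what replaces it for two classes with a fixed block symbol and any number of levels: banded circulants, and polynomials in Kronecker factors of the symmetric tridiagonal Toeplitz matrix. For every $\varepsilon>0$, the nullity is a quasi-polynomial in the side length $n$ outside a set of upper density at most $\varepsilon$. The invertible side lengths have a natural density, and it is positive unless all large sizes are singular. In particular, in every dimension, Lights Out on the $n\times\cdots\times n$ board is solvable from every position for a positive proportion of $n$. The results are unconditional. They do not cover general multilevel banded Toeplitz matrices.

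**Keywords:** multilevel Toeplitz matrix; invertibility sequence; linear cellular automaton; roots of unity

## 1. Introduction and preliminaries

Consider the $n\times n$ Toeplitz matrices

$$
J_n=\begin{bmatrix}0&1&&\\1&0&\ddots&\\&\ddots&\ddots&1\\&&1&0\end{bmatrix},\qquad
C_n=\begin{bmatrix}0&1&&\\&0&\ddots&\\&&\ddots&1\\1&&&0\end{bmatrix}.
$$

Fix a finite field $\mathbb F_q$ of characteristic $p$ and a polynomial $f(z_1,\dots,z_d)=\sum_u A_uz^u$ whose coefficients are square matrices of one size over $\mathbb F_q$. We study

$$
M_n=\sum_u A_u\otimes G_n^{u_1}\otimes\cdots\otimes G_n^{u_d}. \tag{1}
$$

The family is of **periodic type** if $G_n=C_n$, in which case negative exponents are allowed. It is of **null type** if $G_n=J_n$.

These are transition matrices of linear cellular automata on a $d$-dimensional cube. The periodic type contains every linear rule with periodic boundary. The null type contains every null-boundary linear rule of radius one that is invariant under each coordinate reflection. For invertibility, it also accounts for all Kronecker sums of tridiagonal Toeplitz matrices, symmetric or not. Lights Out is the null type with $q=2$ and $f=1+z_1+\cdots+z_d$.

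Wang and Wang [1] compute the invertibility sequence of a one-level banded Toeplitz matrix by reducing each order to a matrix of fixed size. Over a finite field their recurrence makes the sequence eventually periodic, so a finite computation describes all orders; see also [2]. For several levels there are tests for a given size [3, 4], and results for special sizes. Two-dimensional Lights Out on a torus is singular for all $n=2^r+1$, $r\ge1$ [5]. Hunziker, Machiavelo and Park [6] proved that the square board is invertible modulo $p$ when $n+1>5$ is a prime with primitive root $p$. They deduced that infinitely many prime values of $n+1$ are invertible, for all $p$ with at most two exceptions. These results are surveyed in [7]. In characteristic zero, the nullity in the periodic type is a quasi-polynomial, which underlies the theorem of Sarnak and Adams on Betti numbers [8]. Over finite fields that statement is false.

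We prove that over every finite field, for both types, it holds outside a set of arbitrarily small density. We also show that the invertibility sequence has a density and characterize when it is positive. In the positive case, only $X^{o(1)}$ primes up to $X$ give singular matrices.

| Setting | Description of the sizes |
|---|---|
| One level, finite field [1, 2] | eventually periodic |
| Periodic type, characteristic zero [8] | quasi-polynomial nullity |
| Lights Out, two levels [5, 6] | special families of sizes |
| Both types, any $d$, finite field (this paper) | quasi-polynomial nullity off density $\varepsilon$; density; positivity criterion |

*Table 1. Comparison with earlier results.*

The difficulty is to exclude short linear relations among roots of unity of large prime order $\ell$. Over $\mathbb Q$ this is done by Mann's theorem [9]. Over $\mathbb F_q$, Dirichlet's pigeonhole principle excludes $t$-term relations only when the order of $q$ modulo $\ell$ exceeds about $\ell^{1-1/(t-1)}$. Voloch's bound for points on plane curves [10] has square-root strength. Elementary counting, however, only guarantees order $\ell^{1/2-\varepsilon}$ for most $\ell$. Theorem 2 below works with any positive exponent and is uniform in the field. The uniformity lets us remove the large prime factors of the size one at a time.

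Section 2 contains the main theorem, its proof and its corollaries. Section 3 concludes.

## 2. Invertibility of multilevel matrices

### 2.1. The main theorem

**Definition 1.** Following [1], the **invertibility sequence** is the binary sequence whose $n$-th term records whether $M_n$ is invertible. A **quasi-polynomial** is a function of $n$ that is a polynomial on each residue class of some modulus.

We treat the two types together with the following notation.

| Type | $N$ | $c$ | $\Delta(z)$ |
|---|---|---|---|
| periodic | $n$ | $1$ | $\det f(z_1,\dots,z_d)$ |
| null | $n+1$ | $2$ | $\det f(z_1+z_1^{-1},\dots,z_d+z_d^{-1})$ |

Write $\mu_m$ for the group of $m$-th roots of unity in an algebraic closure. A subspace $L\subseteq\mathbb Q^d$ defines the **subtorus**

$$
T_L=\{z\in(\overline{\mathbb F}_q^{\,*})^d: z^u=1\text{ for all }u\in L\cap\mathbb Z^d\}\cong(\overline{\mathbb F}_q^{\,*})^{d-\dim L}.
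$$

The monomials $z^u$ and $z^{u'}$ agree on $T_L$ exactly when $u-u'\in L$.

**Definition 2.** A family of periodic type is **obstructed** if $\Delta(1,\dots,1)=0$. A family of null type is **obstructed** if $\Delta$ vanishes on a coset $PT_L$, where $P\in\{\pm1\}^d$ and no coordinate is constant on $T_L$.

**Theorem 1.** *Let $M_n$ be a fixed family of periodic or null type over $\mathbb F_q$.*

*(a) For every $\varepsilon>0$, the nullity of $M_n$ equals a quasi-polynomial for all $n$ outside a set of upper density at most $\varepsilon$.*

*(b) There is $\delta\in[0,1]$ such that*

$$
\#\{n\le X: M_n\text{ is invertible}\}=\delta X+O\big(X\exp(-(\log X)^{1/3})\big).
$$

*(c) If the family is obstructed, $M_n$ is singular for all large $n$. Otherwise $\delta>0$.*

*(d) If $\delta>0$, then for every $\varepsilon>0$ only $O(X^\varepsilon)$ primes $N\le X$ give a singular $M_n$.*

*The implied constants depend on $f$ and $q$, and in (d) also on $\varepsilon$.*

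### 2.2. Independence of roots of unity

**Theorem 2.** *For every $t\ge1$ and $\alpha>0$ there is $\ell_0$ with the following property. Let $F$ be any field and $\ell>\ell_0$ a prime different from its characteristic. If $[F(\mu_\ell):F]\ge\ell^\alpha$, then every set of at most $t$ elements of $\mu_\ell$ is linearly independent over $F$.*

Fix a generator $\zeta$ of $\mu_\ell$. Identify the Galois group with a subgroup $H\subseteq\mathbb F_\ell^*$ acting by $\zeta\mapsto\zeta^h$, so that $|H|\ge\ell^\alpha$. For $S\subseteq\mathbb F_\ell$ put

$$
V(S)=\operatorname{span}_F\{\zeta^s:s\in S\},\qquad \rho(S)=\dim_F V(S).
$$

Write $UW$ for the span of the products of elements of two subspaces $U,W$. Then $V(S+S')=V(S)V(S')$. Also $\rho(hS+a)=\rho(S)$ for $h\in H$ and $a\in\mathbb F_\ell$, where $hS$ denotes the dilate of $S$.

We use the theorem of Bourgain, Glibichuk and Konyagin [11]. It gives $\eta=\eta(\alpha)>0$ such that, for large $\ell$ and every subgroup with $|H|\ge\ell^\alpha$,

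$$
\widehat H(\xi):=\frac1{|H|}\sum_{h\in H}e^{2\pi i\xi h/\ell}
\quad\text{satisfies}\quad |\widehat H(\xi)|\le\ell^{-\eta}\quad(\xi\ne0).
$$

Fix an integer $K\ge\max(2,1/\eta)$. Then

$$
\sum_{\xi\in\mathbb F_\ell}|\widehat H(\xi)|^K\le2. \tag{2}
$$

In this subsection, "large $\ell$" and $o(\cdot)$ depend only on $\alpha$ and the stated size bounds, and never on $F$.

**Lemma 1.** *Fix $m$.*

*(i) A function $G(s)=\sum_e b_e\zeta^{es}$ with at least one and at most $m$ nonzero coefficients $b_e\in\overline F$, indexed by $e\in\mathbb F_\ell$, has $o(\ell)$ zeros in $\mathbb F_\ell$.*

*(ii) If $|S|\le m$, then $\rho(sS)=|S|$ for all but $o(\ell)$ values of $s\in\mathbb F_\ell$.*

*Proof.* (i) We induct on the number of terms. With one term there are no zeros. Otherwise let $Z$ be the zero set and let $e$ be an exponent that occurs. For $a\ne0$, the function $G(s+a)-\zeta^{ea}G(s)$ has exactly one term fewer and vanishes on $Z\cap(Z-a)$. Hence

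$$
|Z|(|Z|-1)=\sum_{a\ne0}|Z\cap(Z-a)|=o(\ell^2).
$$

(ii) Let $S=\{e_1,\dots,e_k\}$. Choose $h_1,\dots,h_k\in H$ with $\sum_j(e_{\sigma(j)}-e_j)h_j\ne0$ for every permutation $\sigma\ne\mathrm{id}$. This is possible when $|H|>k!$, since each equation holds for at most a proportion $1/|H|$ of the tuples.

The function $G(s)=\det(\zeta^{se_ih_j})_{i,j}$ has at most $k!$ terms, and the exponent $\sum_je_jh_j$ has coefficient $1$. An $F$-linear relation among the $\zeta^{se_i}$ is preserved by $H$, so it forces $G(s)=0$. Now apply (i). ∎

**Lemma 2.** *Fix $m$. If $\ell$ is large and $1\le|S|\le m$, there are $h_1,\dots,h_{2K}\in H$ such that*

$$
s:=h_1+\cdots+h_K=h_{K+1}+\cdots+h_{2K}, \tag{3}
$$

$$
\rho(sS)=|S|,\qquad |h_1S+\cdots+h_{2K-1}S|=|S|^{2K-1}.
$$

*Proof.* Choose the $h_j$ independently and uniformly. By Cauchy–Schwarz, (3) has probability at least $1/\ell$. By Fourier inversion and (2), a sum of $K$ of the $h_j$ takes any given value with probability at most $2/\ell$. By Lemma 1(ii), the probability that (3) holds with $\rho(sS)<|S|$ is therefore $o(1/\ell)$.

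If the cardinality condition fails, then $\sum_ju_jh_j=0$ for some nonzero $u\in(S-S)^{2K}$ with $u_{2K}=0$. There are at most $m^{4K}$ such vectors. Fix one, and an index $i$ with $u_i\neq0$. Put $\epsilon_j=1$ for $j\le K$ and $\epsilon_j=-1$ otherwise. The probability of this relation together with (3) is

$$
\ell^{-2}\sum_{\xi,\xi'}\prod_{j=1}^{2K}\widehat H(\epsilon_j\xi+u_j\xi').
$$

If $(\xi,\xi')\ne(0,0)$, one of the factors $j=i$ and $j=2K$ has modulus at most $\ell^{-\eta}$. At least $K$ other factors remain. For fixed $\xi'$, Hölder's inequality and (2) bound the sum over $\xi$ of the modulus of their product by $2$. The probability is thus at most $\ell^{-2}(1+2\ell^{1-\eta})=o(1/\ell)$. Hence some solution of (3) satisfies both conditions. ∎

The next lemma is a linear form of the Plünnecke–Ruzsa inequality; compare Lecouvey [12]. The argument is that of Petridis [13].

**Lemma 3.** *For nonzero finite-dimensional $F$-subspaces $U,W,Z$ of a field,*

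$$
\dim(UW)\dim Z\le\dim(UZ)\dim(ZW).
$$

*Proof.* Choose a nonzero subspace $Z_0\subseteq Z$ minimizing $\lambda=\dim(UZ_0)/\dim Z_0$. Let $w_1,w_2,\dots$ be a basis of $W$ and let $W_i$ be the span of its first $i$ vectors. Put $Y_i=\{z\in Z_0:w_iz\in Z_0W_{i-1}\}$. Then

$$
\dim Z_0W_i-\dim Z_0W_{i-1}=\dim Z_0-\dim Y_i.
$$

Since $w_iUY_i\subseteq UZ_0W_{i-1}$, minimality gives

$$
\dim UZ_0W_i-\dim UZ_0W_{i-1}\le\dim UZ_0-\dim UY_i\le\lambda(\dim Z_0-\dim Y_i).
$$

Summing over $i$ yields $\dim UW\le\dim UZ_0W\le\lambda\dim Z_0W\le\lambda\dim ZW$. Finally, $\lambda\le\dim(UZ)/\dim Z$. ∎

We now amplify a rank defect by a variant of the tensor power trick.

**Lemma 4.** *Fix $m$ and let $\ell$ be large. If $1\le|S|\le m$ and $S+S$ is covered by $\kappa$ translates of $S$, then $\rho(S)>|S|/(2\kappa^{2K})$.*

*Proof.* Suppose $|S|/\rho(S)\ge\Lambda\kappa^{2K}$. Take the $h_j$ and $s$ from Lemma 2 and put

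$$
U=V(h_1S+\cdots+h_KS),\quad W=V(h_{K+1}S+\cdots+h_{2K}S),\quad Z=V(sS).
$$

Since $sS\subseteq h_1S+\cdots+h_KS$, we have $UZ\subseteq\prod_{j\le K}V(h_j(S+S))$. Therefore $\dim UZ\le(\kappa\rho(S))^K$. By (3), the same bound holds for $ZW$.

Let $S'=h_1S+\cdots+h_{2K-1}S$. Lemma 3 gives

$$
\rho(S')\le\dim UW\le\frac{(\kappa\rho(S))^{2K}}{|S|}.
$$

Moreover $|S'|=|S|^{2K-1}$, and $S'+S'$ is covered by $\kappa'=\kappa^{2K-1}$ translates of $S'$. Consequently

$$
\frac{|S'|}{\rho(S')}\ge\Big(\frac{|S|}{\kappa\rho(S)}\Big)^{2K}\ge\Lambda^{2K}(\kappa')^{2K}.
$$

So one step raises $\Lambda$ to the power $2K$, but raises the size of the set only to the power $2K-1$.

If the lemma fails, start with $\Lambda=2$. After $i$ steps we obtain $2^{(2K)^i}\le m^{(2K-1)^i}$, which is false for some $i$ depending only on $m$ and $K$. All sets used up to that step have size bounded in terms of $m$ and $K$. Hence Lemma 2 applies at every step once $\ell$ is large. ∎

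*Proof of Theorem 2.* Suppose $\sum_{e\in E}b_e\zeta^e=0$, where $1\le|E|\le t$ and all $b_e\in F^*$. Define

$$
S_B=\Big\{\sum_{e\in E}u_ee:\ u_e\in\{0,\dots,B-1\}\Big\}\subseteq\mathbb F_\ell .
$$

Then $|S_B|\le B^t$, and $S_B+S_B$ is covered by $2^t$ translates of $S_B$. Put $\theta=2^{-2Kt-1}$. Since $|S_B|$ grows at most polynomially, some $B\ge2$, bounded in terms of $t$ and $K$, satisfies $|S_{B-1}|\ge(1-\theta)|S_B|$.

For each $a\in S_{B-1}$, the relation $\sum_eb_e\zeta^{a+e}=0$ is supported in $S_B$. The coefficient vectors of these relations are linearly independent. Indeed, a nontrivial dependence with coefficients $b'_a$ would give

$$
\Big(\sum_ab'_a\zeta^{as}\Big)\Big(\sum_eb_e\zeta^{es}\Big)=0\qquad\text{for all }s\in\mathbb F_\ell,
$$

although each factor has only $o(\ell)$ zeros by Lemma 1(i). Thus $\rho(S_B)\le|S_B|-|S_{B-1}|\le\theta|S_B|$, contradicting Lemma 4. ∎

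### 2.3. Removing the large prime factors

The letters $\ell$ and $r$ now denote primes. Let $N_{<\ell}$ be the largest divisor of $N$ whose prime factors are below $\ell$. Given $y\ge2$, write $N=N_0N_1$, where the prime factors of $N_0$ are at most $y$ and those of $N_1$ exceed $y$.

**Definition 3.** The integer $N$ is **$(y,\alpha)$-regular** if $N_1$ is squarefree and every prime $\ell\mid N_1$ satisfies

$$
[\mathbb F_q(\mu_{2\ell N_{<\ell}}):\mathbb F_q(\mu_{2N_{<\ell}})]\ge\ell^\alpha. \tag{4}
$$

In particular $p\nmid N_1$. When $\alpha=1/5$ we say **$y$-regular**.

Let $o_\ell$ be the order of $q$ modulo $\ell\ne p$. A prime $\ell\le X$ with $o_\ell<\ell^\alpha$ divides $\prod_{1\le j<X^\alpha}(q^j-1)$. This gives the classical bound

$$
\#\{\ell\le X:o_\ell<\ell^\alpha\}\le X^{2\alpha}\log_2q. \tag{5}
$$

The following estimate is in the spirit of the work of Kurlberg and Pomerance [14] on multiplicative orders.

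**Lemma 5.** *The number of $N\le X$ that are not $y$-regular is*

$$
O\Big(X\big(\exp(-(\log y)^{2/3})+y^{-1/3}\log q+p^{-1}\mathbf 1_{p>y}\big)\Big),
$$

*with an absolute implied constant.*

*Proof.* We may assume that $y$ is large. First discard the $N$ for which some $\ell\mid N_1$ has $\ell^2\mid N$, or $\ell=p$, or $o_\ell<\ell^{1/3}$. By (5) and partial summation, their number is within the bound.

For a prime $\ell$, define the multiplicative function

$$
\gamma_\ell(N)=\prod_{r^a\parallel N,\ r<\ell}r^{a-1}\gcd(\ell-1,r-1).
$$

The degree of $\mathbb F_q(\mu_{2N_{<\ell}})$ over $\mathbb F_q$ divides $2\varphi(N_{<\ell})$, and $o_\ell\mid\ell-1$. So the degree in (4) is at least $o_\ell/(2\gamma_\ell(N))$. For the remaining $N$, failure of (4) therefore implies $\gamma_\ell(N)>\ell^{1/10}$.

Put $\sigma=1/\log\log\ell\le1/2$ and write $\gamma_\ell(N)^\sigma=\sum_{k\mid N}v(k)$. The function $v$ is multiplicative, is supported on integers with prime factors below $\ell$, and satisfies $0\le v(r^a)\le\gamma_\ell(r^a)^\sigma$. Hence

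$$
\sum_{N\le X,\ \ell\mid N}\gamma_\ell(N)^\sigma\le\frac X\ell\sum_k\frac{v(k)}k
\le\frac X\ell\exp\Big(4\sum_{r<\ell}\frac{\gcd(\ell-1,r-1)^\sigma}r\Big). \tag{6}
$$

The Brun–Titchmarsh inequality gives $\sum_{r<\ell,\ r\equiv1\ (k)}1/r\ll(\log\log\ell)/\varphi(k)$, uniformly in $k$. The sum over $r$ in (6) is therefore

$$
\ll\log\log\ell\sum_{k\mid\ell-1}\frac{k^\sigma}{\varphi(k)}
\le\log\log\ell\cdot\exp\Big(8\sum_{r\mid\ell-1}r^{\sigma-1}\Big).
$$

In the last sum, a prime $r\le\log\ell$ contributes at most $e/r$. Each of the $O(\log\ell)$ other primes contributes at most $e/\log\ell$. That sum is thus $O(\log\log\log\ell)$.

By Markov's inequality, the number of multiples $N\le X$ of $\ell$ with $\gamma_\ell(N)>\ell^{1/10}$ is at most

$$
\frac X\ell\exp\Big((\log\log\ell)^{O(1)}-\frac{\log\ell}{10\log\log\ell}\Big)\le\frac X\ell\exp\big(-2(\log\ell)^{2/3}\big).
$$

Summing over $\ell>y$ finishes the proof. ∎

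For regular sizes, zeros can be counted by cosets of subtori, as they are in characteristic zero [8]. Fix a finite nonempty set $\Omega\subset\mathbb Z^d$. Let $\mathcal L$ be the finite set of subspaces of $\mathbb Q^d$ spanned by subsets of $\Omega-\Omega$. For a point $Q$, let $L(Q)\in\mathcal L$ be the span of $\{u\in\Omega-\Omega:Q^u=1\}$.

**Lemma 6.** *There are monic integer polynomials $\pi_L$ $(L\in\mathcal L)$ and a number $y_0$, depending only on $\Omega$ and $\alpha$, such that the following hold whenever $y\ge y_0$ and $N$ is $(y,\alpha)$-regular.*

*(i) Exactly $\pi_L(N_1)$ points $Q\in\mu_{N_1}^d$ have $L(Q)=L$. This number is positive if $N_1>1$.*

*(ii) Let $g=\sum_{u\in\Omega}g_uz^u$ have coefficients in $\mathbb F_q$, and let $P\in\mu_{2N_0}^d$ and $Q\in\mu_{N_1}^d$. Then*

$$
g(PQ)=0\iff\sum_{u:\,Q^u=\omega}g_uP^u=0\ \text{ for every }\omega\iff g\text{ vanishes on }PT_{L(Q)}.
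$$

*Proof.* (i) Take $y_0\ge2$ larger than the absolute values of all minors of the matrix with rows $\Omega-\Omega$. Let $v\in L(Q)\cap\mathbb Z^d$. By Cramer's rule, some nonzero minor times $v$ is an integer combination of vectors $u$ with $Q^u=1$. That minor is prime to $N_1$, so $Q^v=1$. Thus $Q\in T_{L(Q)}$.

It follows that, for $L\in\mathcal L$, we have $L\subseteq L(Q)$ if and only if $Q\in T_L$. There are $N_1^{d-\dim L}$ such points. By downward induction on $L$, the number with $L(Q)=L$ is a monic polynomial in $N_1$ of degree $d-\dim L$. Enlarge $y_0$ so that all these polynomials are positive beyond $y_0$.

(ii) Let $t=|\Omega|$ and take $y_0\ge\ell_0(t,\alpha)$. We claim that every set of at most $t$ elements of $\mu_{N_1}$ is linearly independent over $\mathbb F_q(\mu_{2N_0})$.

Given a relation, group its terms by their component in $\mu_\ell$, where $\ell$ is the largest prime factor of $N_1$. The resulting coefficients lie in $F=\mathbb F_q(\mu_{2N_{<\ell}})$. By (4) and Theorem 2, they all vanish. Each is a relation among distinct elements of $\mu_{N_1/\ell}$, and $N/\ell$ is again regular. The claim follows by induction and gives the first equivalence.

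For $u,u'\in\Omega$, we have $Q^u=Q^{u'}$ exactly when $u-u'\in L(Q)$, that is, when $z^u$ and $z^{u'}$ agree on $T_{L(Q)}$. Linear independence of distinct characters gives the second equivalence. ∎

### 2.4. Proof of the main theorem

In the null type with $p\nmid N$, call $R\in\mu_{cN}^d$ **admissible** if $R_i^2\ne1$ for all $i$. In all other cases, every $R\in\mu_{cN}^d$ is admissible.

**Lemma 7.** *The matrix $M_n$ is singular if and only if $\Delta$ has an admissible zero. Moreover, for each $a\ge0$ there are a finite set $\mathcal F_a$ of Laurent polynomials over $\mathbb F_q$ and a rational-valued function $w_a(R)$, depending only on which members of $\mathcal F_a$ vanish at $R$, such that*

$$
\dim\ker M_n=\sum_{R\in\mu_{cN}^d}w_a(R)\qquad\text{whenever }p^a\parallel N. \tag{7}
$$

*Proof.* Both $C_n$ and $J_n$ have a cyclic vector, so each has one Jordan block per eigenvalue. The eigenvalues of $C_n$ are the $z\in\mu_N$, with multiplicity $p^a$.

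The characteristic polynomial of $J_n$, evaluated at $z+z^{-1}$, equals $z^{1-N}(z^{2N}-1)/(z^2-1)$. Its eigenvalues therefore have the form $z+z^{-1}$ with $z\in\mu_{2N}$. If $z^2\ne1$, the multiplicity is the largest power of $p$ dividing $2N$. If $z^2=1$, it is $(p^a-1)/2$ for odd $p$ and $2^a-1$ for $p=2$. This last multiplicity is zero exactly when $a=0$.

Hence $M_n$ is similar to a direct sum, over tuples $\lambda$ of eigenvalues, of the matrices

$$
\sum_uA_u\otimes(\lambda_1I+E_1)^{u_1}\otimes\cdots\otimes(\lambda_dI+E_d)^{u_d}.
$$

Here $\lambda_i$ is $R_i$ or $R_i+R_i^{-1}$, according to the type. The $E_i$ are nilpotent Jordan blocks whose sizes depend only on $a$ and on whether $R_i^2=1$. After reordering, each nonempty summand is block triangular with diagonal blocks $f(\lambda)$. This proves the first assertion.

The entries of the summands are Laurent polynomials in $R$. Let $\mathcal F_a$ consist of the $z_i^2-1$ and of all minors of the summands, for the finitely many choices of block sizes. Let $w_a(R)$ be the nullity of the summand divided by the number of points giving the same $\lambda$. That number is $1$ in the periodic type and $2^{\#\{i:R_i^2\ne1\}}$ in the null type. ∎

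*Proof of Theorem 1.* **(a)** Choose $a_0$ with $p^{-a_0}<\varepsilon/3$. Let $\Omega$ contain all exponents occurring in $\mathcal F_a$ for $a<a_0$. By Lemma 5, choose $y\ge\max(y_0,p)$ so that the integers that are not $y$-regular have upper density below $\varepsilon/3$. Choose $k$ with $\sum_{r\le y}r^{-k}<\varepsilon/3$.

Discard the $N$ that are not $y$-regular, are divisible by $p^{a_0}$, or are divisible by $r^k$ for some $r\le y$. For the others, the residue of $N$ modulo $\prod_{r\le y}r^k$ determines $N_0$ and $a$.

Write each $R\in\mu_{cN}^d$ uniquely as $PQ$ with $P\in\mu_{cN_0}^d$ and $Q\in\mu_{N_1}^d$. By Lemma 6(ii), $w_a(PQ)$ depends only on $a$, $P$ and $L(Q)$. Denote it by $w_a(P,L(Q))$. Then (7) becomes

$$
\dim\ker M_n=\sum_{P\in\mu_{cN_0}^d}\ \sum_{L\in\mathcal L}w_a(P,L)\,\pi_L(N/N_0).
$$

This is a polynomial in $n$ on each residue class.

**(b)** From now on, let $\Omega$ consist of the exponents of $\Delta$ and of the $z_i^2-1$. Call a positive integer $A$ *blocked* if $\Delta$ vanishes on a coset $PT_L$ with $P\in\mu_{cA}^d$ and $L\in\mathcal L$. In the null type with $p\nmid A$, we also require that no $z_i^2-1$ vanish identically on that coset. Put $\psi(A)=0$ if $A$ is blocked and $\psi(A)=1$ otherwise.

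Let $y\ge\max(y_0,p)$. By Lemmas 6 and 7, every $(y,\alpha)$-regular $N$ with $N_1>1$ satisfies

$$
M_n\text{ is invertible}\iff\psi(N_0)=1. \tag{8}
$$

We use two standard estimates, uniform for $X\ge y\ge2$, with $u=\log X/\log y$. The number of $N\le X$ with $N_1=1$ is $O(Xe^{-u/2})$ [15, Chapter III.5]. The fundamental lemma of the Kubilius model [16] gives, for any $\psi$ with values in $\{0,1\}$,

$$
\frac1X\sum_{N\le X}\psi(N_0)=\delta_y+O(u^{-u}+X^{-1/2}),\qquad
\delta_y=\prod_{r\le y}\Big(1-\frac1r\Big)\sum_A\frac{\psi(A)}A,
$$

where $A$ runs over the integers with no prime factor above $y$. Together with (8) and Lemma 5, these give

$$
\frac1X\#\{n\le X:M_n\text{ is invertible}\}=\delta_y+O\big(e^{-u/2}+X^{-1/2}+\exp(-(\log y)^{2/3})\big).
$$

Let $X\to\infty$ and then $y\to\infty$. The upper and lower densities have a common value $\delta$, and $\delta-\delta_y=O(\exp(-(\log y)^{2/3}))$. Taking $y=\exp\sqrt{\log X}$ proves (b).

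**(c)** Suppose the family is obstructed. In the periodic type, $(1,\dots,1)$ is an admissible zero for every $n$.

In the null type, let $PT_L$ be the coset of Definition 2. If $p\mid N$, then $P$ is an admissible zero. Suppose $p\nmid N$. Each $z_i^2$ is a fixed nontrivial character of $T_L$, so it equals $1$ on a proportion $O(1/N)$ of $T_L\cap\mu_N^d$. For large $N$, some $Q$ in this group has all $Q_i^2\ne1$, and $PQ$ is an admissible zero.

If the family is not obstructed, then $\psi(1)=1$. By Mertens' theorem, $\delta_y\ge\prod_{r\le y}(1-1/r)\gg1/\log y$. For large $y$ this exceeds $|\delta-\delta_y|$, so $\delta>0$.

**(d)** If $\delta>0$, the family is not obstructed, so $\psi(1)=1$. Take $\alpha=\varepsilon/2$ and fix $y\ge\max(y_0,p)$. A prime $N>y$ with $o_N\ge N^\alpha$ is $(y,\alpha)$-regular and has $N_0=1$. By (8), it gives an invertible matrix. The remaining primes are counted by (5). ∎

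**Remark.** The exceptional set in (a) cannot in general have density zero. Take the periodic type with $f=1+z_1+z_2$ over $\mathbb F_2$, for which $\delta>0$. The matrix is singular whenever $2^r-1$ divides $n$ for a prime $r$, because $f$ has a zero in $(\mathbb F_{2^r}^*)^2$. These divisors are pairwise coprime, so every residue class of every modulus contains singular sizes of positive density. Some class also contains invertible sizes of positive upper density. No polynomial matches the nullity on almost all of that class.

### 2.5. Consequences

**Corollary 1.** *Consider a Kronecker sum of $d$ tridiagonal Toeplitz matrices of order $n$ with fixed entries in $\mathbb F_q$. Let $x_0$ be its diagonal entry, and let $x_i,x_{-i}$ be the off-diagonal entries at level $i$. If*

$$
x_0=0\quad\text{and}\quad\sum_{i=1}^d\pm\sqrt{x_ix_{-i}}=0\ \text{ for some choice of signs}, \tag{9}
$$

*then it is singular for every $n$. Otherwise the invertible sizes have a positive natural density, and the estimates of Theorem 1(b) and (d) hold. In particular, this applies to Lights Out in every dimension and modulo every prime.*

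*Proof.* Choose $s_i\in\mathbb F_{q^2}$ with $s_i^2=x_ix_{-i}$. The characteristic polynomial of a tridiagonal Toeplitz matrix depends on its off-diagonal entries only through their product. So the Kronecker sum has the same eigenvalues as the null-type matrix over $\mathbb F_{q^2}$ with $f=x_0+\sum s_iz_i$. The spectrum of $J_n$ is closed under negation, so (9) makes $0$ an eigenvalue for every $n$.

Conversely, suppose this family is obstructed. Then $x_0+\sum_iP_is_i(\chi_i+\chi_i^{-1})=0$ for signs $P_i$ and nontrivial characters $\chi_i$ of a subtorus. Its character group is free abelian, so it can be ordered. Exactly one of $\chi_i,\chi_i^{-1}$ is then positive. The coefficient of the trivial character gives $x_0=0$. Adding the coefficients of the positive characters gives $\sum P_is_i=0$. Thus (9) holds, and the remaining case follows from Theorem 1. ∎

**Corollary 2.** *For each $q$ and $t$ there is a set of sizes $n$ of positive density on which every scalar multilevel circulant over $\mathbb F_q$ with at most $t$ nonzero coefficients and nonzero coefficient sum is invertible. The set does not depend on the number of levels or the bandwidth. For every $\varepsilon>0$, it contains all but $O(X^\varepsilon)$ primes up to $X$.*

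*Proof.* Apply Theorem 1 in the periodic type to the product of all forms $a_1z_1+\cdots+a_tz_t$ over $\mathbb F_q$ with $\sum a_i\ne0$. This family is not obstructed. Every eigenvalue of a circulant in the statement is a value of one of these forms on $\mu_n^t$. ∎

The next corollary is a version modulo $p$ of the theorem of Sarnak and Adams [8].

**Corollary 3.** *Let $Y$ be a finite connected CW complex with a surjection $\pi_1(Y)\to\mathbb Z^d$, and let $Y_n$ be the associated $(\mathbb Z/n)^d$-cover. For every $i$, every prime $p$ and every $\varepsilon>0$, the number $\dim H_i(Y_n;\mathbb F_p)$ equals a quasi-polynomial in $n$ outside a set of upper density at most $\varepsilon$.*

*Proof.* After padding with zero rows or columns, the cellular boundary maps of $Y_n$ are families of periodic type. Apply Theorem 1(a), with $\varepsilon/2$, to the two maps that determine $H_i$. ∎

Since the threshold in Lemma 6 does not depend on the field, we can also let the characteristic vary.

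**Corollary 4.** *Let $M_n$ be given by (1), in either type, with integer matrices $A_u$. For every $\varepsilon>0$ there is $C$ such that, for all but $O((\log X)^C)$ primes $p\le X$, the set*

$$
\{n:\det M_n\ne0,\ p\mid\det M_n\}
$$

*has upper density at most $\varepsilon$.*

*Proof.* Let $X$ be large and put $y=(\log X)^4$. The mean of $\log N_0$ over any initial interval of integers is at most $\sum_{r\le y}(\log r)/(r-1)=O(\log y)$. So there is $B=B(\varepsilon)$ such that the $N$ with $N_0>y^B$ have upper density at most $\varepsilon/2$.

Consider all subsums of the terms of $\Delta(P)$, where $P$ is a tuple of complex $2A$-th roots of unity and $A\le y^B$. Each is an algebraic integer of degree at most $2A$ with bounded conjugates. If it is nonzero, its norm has $O(A)$ prime factors. Exclude these primes and all primes up to $y$. This removes $y^{O(B)}$ primes.

Fix a remaining $p\le X$. By Lemma 5, the $N$ that are not $y$-regular for $\mathbb F_p$ have upper density at most $\varepsilon/2$. Let $N$ be $y$-regular with $N_0\le y^B$, and suppose $p\mid\det M_n$. Since $p\nmid2N$, reduction modulo a prime above $p$ is a bijection on $2N$-th roots of unity.

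Take an admissible zero $PQ$ of $\Delta$ modulo $p$ and lift it to $\mathbb C$. The subsums in Lemma 6(ii) vanish modulo $p$. By the choice of $p$, their lifts vanish too. The lifted point is therefore a zero of $\Delta$ corresponding to a tuple of complex eigenvalues of $G_n$. Hence $\det M_n=0$. ∎

For example, the integer determinant of two-dimensional Lights Out vanishes exactly when $5$ or $6$ divides $n+1$ ([6]; see [7, Proposition 2.16]). Its density of invertible sizes modulo $p$ therefore lies in $[2/3-\varepsilon,\,2/3]$ for all but $O((\log X)^C)$ primes $p\le X$.

## 3. Conclusion

For families of periodic or null type over a finite field, the invertibility of $M_n$ is decided, at most sizes, by the small prime factors of $n$ or $n+1$. The periodicity of the one-level case thus survives outside sets of arbitrarily small density. The invertible sizes are either finite in number or have positive density. The constants in the proof are too large to give a numerical value of $\delta$ for binary Lights Out. General multilevel banded Toeplitz matrices with null boundary lie outside the method, because their spectra are not described by roots of unity.
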